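# ADAPTIVE METHODS FOR OPERATOR EQUATIONS BY USING FRAMES OF SUBSPACES WITH STABLE SPARSE EXPANSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamali and Shokri Ternoniz proved the optimality of an adaptive solver for frames of subspaces, assuming that an orthogonal projector is bounded on a weak $\ell_p$ space. We replace this hypothesis by a weaker condition $(S_\beta)$, which only asks that finite expansions can be rewritten with coefficients that are both stable and sparse of order $\beta$. For compressible matrices we obtain optimal support size at every rate $s<\beta$. The operation count is also optimal if $s$ is below the compressibility exponent, the right-hand side is computable at rate $s$, and the matrix pattern is locally hyperfinite, as the usual wavelet and Gabor patterns are. Conversely, $(S_s)$ is necessary for any stable method of optimal rate $s$. For each $s>1/2$ we construct a frame that is covered by our theorems but admits no suitable projector, orthogonal or oblique.

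**Keywords:** frame of subspaces, best $N$-term approximation, adaptive algorithm, optimal complexity, local search.

**AMS Subject Classification:** 65J10, 65F10, 42C15, 41A46

## 1. Introduction and preliminaries

This paper concerns the rates at which an equation

$$Lu=f \tag{1}$$

can be solved adaptively in a frame of subspaces. Here $L$ is a bounded invertible operator on a separable Hilbert space $H$, not necessarily self-adjoint, and $f\ne0$.

For wavelet bases, optimal solvers go back to Cohen, Dahmen and DeVore [7]. For a redundant frame the system matrix has a kernel, in which truncation errors are not damped. Stevenson [16] gave two remedies. The first assumes that the orthogonal projector $Q$ along the kernel is bounded on a weak $\ell_p$ space. It is also used in [8, 9], and Jamali and Shokri Ternoniz [12, Theorems 3.1–3.3] carried it over to frames of subspaces. This assumption is hard to verify; see [11]. The second remedy requires an explicit compressible projector along the kernel, which the algorithm applies repeatedly. Stevenson and Werner [17] avoid projectors for wavelet frames built on overlapping subdomains. Greedy algorithms [2] apply to arbitrary dictionaries, but their general bounds stop at the rate $1/2$.

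We show that a projector can be replaced by the mere existence of good coefficients, expressed by the condition $(S_\beta)$ below. Under this condition and compressibility, Theorems 3.1 and 3.2 give the error and support bounds of [12] for all $s<\beta$. Theorem 3.3 gives the operation count under the usual cost assumptions and one condition on the pattern of the matrix. Section 4 shows that $(S_\beta)$ is necessary for stable methods, up to the endpoint, and is strictly weaker than the existence of any bounded projector. Our constants are very large, so these are results on complexity and not a practical proposal.

We first fix notation. Let $\{H_\lambda\}_{\lambda\in\Lambda}$ be a frame of subspaces [5] with weights $v_\lambda>0$, that is,

$$A\|g\|^2\le\sum_\lambda v_\lambda^2\|\pi_{H_\lambda}g\|^2\le B\|g\|^2\qquad(g\in H).$$

Put $X=(\sum_\lambda\oplus H_\lambda)_{\ell_2}$ and let $TV=\sum_\lambda v_\lambda V_\lambda$ be the synthesis operator. Then $Q=T^*(TT^*)^{-1}T$, and $TU=u$ holds exactly when

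$$MU=F,\qquad M=T^*LT,\quad F=T^*f. \tag{2}$$

We scale (1) so that $\|M\|\le1/2$. With $\kappa=A^{-1/2}\|L^{-1}\|$ we have

$$\|TV\|\le\kappa\|MV\|,\qquad \|u-TV\|\le\kappa\|F-MV\|. \tag{3}$$

Let $\#V$ be the number of nonzero entries of $V$, let $(V_n^*)$ be the decreasing rearrangement of $(\|V_\lambda\|)$, and let $\rho_n(V)$ be the error of best $n$-term approximation in $X$. For $s>0$ and $\tau=(s+\frac12)^{-1}$, the quasi-norm of $\ell^w_\tau$ is

$$|V|_s=\sup_{n\ge1}n^{1/\tau}V_n^*=\sup_{x>0}x\,\big(\#\{\lambda:\|V_\lambda\|>x\}\big)^{1/\tau}.$$

We use the following standard facts [7, 16], where $\beta>s$:

$$|V|_s\simeq\sup_{n\ge0}(n+1)^s\rho_n(V),\qquad |V+W|_s\le2^{1/\tau}(|V|_s+|W|_s),\qquad |V|_\beta\le(\#V)^{\beta-s}|V|_s. \tag{4}$$

Constants in $\lesssim$ and $\simeq$ may depend on the frame, the matrices, the exponents and the fixed parameters of the algorithm. They do not depend on the data, the tolerances or the iteration index.

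**Definition 1.1.** Let $\beta>0$. The frame has property $(S_\beta)$ if there is a constant $C_S$ such that, for every finitely supported $V\in X$, some $Z\in X$ satisfies

$$TZ=TV,\qquad \|Z\|\le C_S\|TV\|,\qquad |Z|_\beta\le C_S|V|_\beta .$$

Either inequality alone is trivial to satisfy, by $Z=QV$ or $Z=V$. The vector $Z$ need not depend linearly on $V$, and no way of finding it is assumed. Simultaneous liftings of this kind are familiar from $K$-closedness in interpolation theory [14].

**Proposition 1.1.** *If a bounded projector $P$ on $X$ with $\operatorname{Ker}P=\operatorname{Ker}T$ is bounded for $|\cdot|_\beta$, then $(S_\beta)$ holds.*

**Proof.** Take $Z=PV=PQV$. Then $V-Z\in\operatorname{Ker}T$ and $\|Z\|\le\|P\|A^{-1/2}\|TV\|$. $\square$

The hypothesis of [12, 16] for the rate $s$ is the case $P=Q$, $\beta=s'>s$. (In [12] the inequality appears as $s'<s$, but the interpolation argument invoked there needs $s'>s$, as in [16].)

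**Assumption.** Throughout, $M$ is compressible with some exponent $\sigma>0$. This means that there are block matrices $M_k$, $k\ge0$, with at most $2^k$ nonzero blocks in each row and column, such that

$$\|M-M_k\|\le C_M2^{-k\sigma}. \tag{5}$$

The nonzero blocks of a row or column can be listed in $O(2^k)$ operations. A routine **RHS**$[\eta]$ returns a finitely supported vector within distance $\eta$ of $F$, and a number $\epsilon_0\in[\|F\|,2\|F\|]$ is known.

An $s^*$-compressible matrix in the sense of [12] satisfies (5) for every $\sigma<s^*$. As in [12], an operation on a single entry or block has unit cost. We also give unit cost to applying the adjoint of a block and to accessing an entry by its index.

Let $G_k$ be the graph on $\Lambda$ in which two distinct indices are adjacent if their columns in $M_k$ have nonzero blocks in a common row. Its degree is at most $4^k$.

**Definition 1.2** (cf. [10]). The pattern $(G_k)$ is *locally hyperfinite* if, for all $k$ and $\eta>0$, there is $R$ with the following property. Every finite $S\subset\Lambda$ can be partitioned into sets of at most $R$ elements so that at most $\eta\#S$ edges of $G_k$ join different sets.

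The next proposition covers compression rules that discard entries whose levels or positions are far apart. It applies to finite unions of wavelet systems, to tensor product wavelets, and, with all levels zero, to Gabor systems. Its proof is the shifting argument of [1].

**Proposition 1.2.** *Suppose that each index has a level $j\in\mathbb Z^d$ and a position $x\in\mathbb R^d$, and that boxes with sides $2^{-j_1},\dots,2^{-j_d}$ contain a uniformly bounded number of indices of level $j$. Suppose that for each $k$ there is $h$ such that the nonzero blocks of $M_k$ only couple indices with*

$$|j_i-j_i'|\le h,\qquad 2^{\min(j_i,j_i')}|x_i-x_i'|\le h\qquad(1\le i\le d).$$

*Then the pattern is locally hyperfinite.*

**Proof.** Adjacent indices of $G_k$ satisfy the same inequalities with a larger constant $h'$. Fix $n\in\mathbb N$. Choose $a_i\in\{0,\dots,n-1\}$ and $\theta_i\in[0,1)$ independently and uniformly. Let $J_i$ be the largest integer not exceeding $j_i$ that is congruent to $a_i$ modulo $n$. Classify the indices by the values of $J_i$ and $\lfloor 2^{J_i}x_i/n+\theta_i\rfloor$ for $1\le i\le d$.

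Each class has $O(n^{2d}2^{nd})$ elements, and each edge is cut with probability at most $2dh'/n$. Hence some choice cuts at most $2dh'4^k\#S/n$ edges in $S$. $\square$

**Lemma 1.1.** *Let $0<\delta<1$, $\epsilon_j=\delta^j\epsilon_0$ and $V_0=0$. Suppose that $\|V_j-V_{j-1}\|\lesssim\epsilon_j$ and $\#V_j\lesssim(a/\epsilon_j)^{1/s}$ for $1\le j\le J$. Then $\|V_J\|\lesssim\epsilon_0$ and $|V_J|_s\lesssim a$.*

**Proof.** Summation gives $\|V_J-V_j\|\lesssim\epsilon_j$. For $n\ge0$, let $j\le J$ be the largest index with $\#V_j\le n$. If $j=J$, then $\rho_n(V_J)=0$. Otherwise $n+1\le\#V_{j+1}$, so $(n+1)^s\rho_n(V_J)\lesssim a\epsilon_j/\epsilon_{j+1}$. Now use (4). $\square$

## 2. Sparse corrections by using local minimization

In this section we compute a correction that is nearly as sparse as an unknown good one. The essential point is that the loss in $|\cdot|_\beta$ is only a power of the logarithm of the regularization parameter.

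Fix $\beta>0$ and $0<\nu\le1/4$, and put

$$p=(\beta+\tfrac12)^{-1},\qquad K=\lceil\nu^{-1/\beta}\rceil,\qquad t=\lceil8\nu^{-2}\rceil,\qquad \ell=\frac2{2-p}+2+\log K .$$

Fix $k$ with $C_M2^{-k\sigma}\le\nu$, and write $\bar M=M_k$ and $G=G_k$. Then $\|\bar M\|\le3/4$, so $\|\bar M\|^2+\nu^2\le1$. For a finitely supported $y$ and $\mu>0$, define

$$\varphi(W)=\|y-\bar MW\|^2+\nu^2\|W\|^2,\qquad \Phi(W)=\varphi(W)+\mu^2\sum_\lambda c(\|W_\lambda\|/\mu),$$

where $c(x)=\min\{\lceil x^p\rceil,K\}$. If $x^p>K$, then $x^{2-p}>K^{2\beta}\ge\nu^{-2}$. Hence $x^p\le c(x)+\nu^2x^2$ for all $x\ge0$, and

$$\nu^2\|W\|^2+\mu^2\#W\le\Phi(W),\qquad |W|_\beta^p\le\sum_\lambda\|W_\lambda\|^p\le\mu^{p-2}\Phi(W). \tag{6}$$

A *move* from $W$ is specified by a finite set $S$ and labels $a_\lambda\in\{0,\dots,K\}$ for $\lambda\in S$. Let $\mathcal C$ consist of the vectors $Z$ that agree with $W$ outside $S$ and satisfy $c(\|Z_\lambda\|/\mu)\le a_\lambda$ on $S$. This constraint is void if $a_\lambda=K$, and otherwise means $\|Z_\lambda\|\le\mu a_\lambda^{1/p}$. Thus $\mathcal C$ is closed and convex, and the metric projection $\Pi$ onto it acts entrywise. The move replaces $W$ by $Z^t$, where

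$$Z^0=W,\qquad Z^{i+1}=\Pi\big(Z^i+\bar M^*(y-\bar MZ^i)-\nu^2Z^i\big).$$

**Lemma 2.1.** *If $D$ is supported in $S$, then some move on $S$ produces $W'$ with $\Phi(W')\le\Phi(W+D)+\nu^2\|D\|^2/8$.*

**Proof.** Take $a_\lambda=c(\|W_\lambda+D_\lambda\|/\mu)$, so that $W+D\in\mathcal C$. We use the usual projected gradient argument [3]. The function

$$\psi(Z)=\varphi(Z)+(1-\nu^2)\|Z-Z^i\|^2-\|\bar M(Z-Z^i)\|^2$$

lies between $\varphi(Z)$ and $\varphi(Z)+\|Z-Z^i\|^2$. Up to an additive constant, it is the squared distance from $Z$ to the point projected in step $i$. Therefore

$$\varphi(Z^{i+1})\le\varphi(Z)+\|Z^i-Z\|^2-\|Z^{i+1}-Z\|^2\qquad(Z\in\mathcal C).$$

The choice $Z=Z^i$ shows that $\varphi(Z^i)$ is nonincreasing for $i\ge1$. Summing with $Z=W+D$ gives $\varphi(Z^t)\le\varphi(W+D)+\|D\|^2/t$. Finally, the penalty term of $Z^t\in\mathcal C$ is at most that of $W+D$. $\square$

Hyperfiniteness is known to imply a weighted version of itself [10, 15]. We prove the form that we need.

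**Lemma 2.2.** *If the pattern is locally hyperfinite, there is $R$ with the following property. The support of any finitely supported $D$ splits into $G$-connected sets of at most $R$ elements, and the corresponding restrictions $D^i$ satisfy*

$$\sum_i\|\bar MD^i\|^2\le\|\bar MD\|^2+\nu^2\|D\|^2/8 .$$

**Proof.** Put $d_\lambda=\|D_\lambda\|$ and give the edge $\{\lambda,\lambda'\}$ the weight $d_\lambda d_{\lambda'}$. For any partition, $\sum_i\|\bar MD^i\|^2-\|\bar MD\|^2$ is at most twice the total weight of the cut edges.

Fix $n\in\mathbb N$. First classify the indices by $\lfloor n^{-1}\log d_\lambda+\theta\rfloor$, with $\theta$ uniform in $[0,1)$. An edge with $x=|\log(d_\lambda/d_{\lambda'})|$ is cut with probability at most $x/n$, and

$$x\,d_\lambda d_{\lambda'}=\frac{x}{2\cosh x}(d_\lambda^2+d_{\lambda'}^2)\le\tfrac12(d_\lambda^2+d_{\lambda'}^2).$$

So some $\theta$ cuts weight at most $4^k\|D\|^2/(2n)$.

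Within each class the $d_\lambda$ differ by a factor at most $e^n$. Applying Definition 1.2 to each class with $\eta=e^{-2n}/n$ therefore cuts further weight at most $\|D\|^2/n$. Passing to connected components cuts no further edge. It remains to choose $n\ge8(4^k+2)/\nu^2$. $\square$

Let $\Omega_0$ be the set of columns of $\bar M$ with a nonzero block in a row from $\operatorname{supp}y$. It contains $\operatorname{supp}\bar M^*y$. Let $\Omega_i$ be its neighbourhood of radius $i$ in $G$. The next routine has two versions.

**MIN** $[y,\mu]\to W$

*Exhaustive version.* Try all moves from $0$ on $S=\Omega_t$, and return a result with the least value of $\Phi$.

*Local version* (for locally hyperfinite patterns, with $R$ from Lemma 2.2).

(i) Set $W=0$ and place $\Omega_0$ in a queue.

(ii) While the queue is nonempty, remove an index from it. Try all moves on connected sets $S$ that contain this index and have $\#S\le R$. If some of them lower $\Phi$ by more than $\mu^2/2$, perform one of these, and append $S$ and its neighbours to the queue.

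The analysis of the local version follows the exchange argument of Chan and Har-Peled [6] and Mustafa and Ray [13].

**Lemma 2.3.** *In both versions, $\Phi(W)\le3\Phi(\widehat W)$ for every finitely supported $\widehat W$. The exhaustive version accesses $\lesssim\#y$ distinct blocks of $\bar M$. The local version takes $\lesssim\#y+\|y\|^2/\mu^2$ operations.*

**Proof.** *Exhaustive version.* The count follows from $\#\Omega_t\lesssim\#y$. Let $b_i$ be the norm of $\widehat W$ on $\Omega_i\setminus\Omega_{i-1}$, where $\Omega_{-1}=\emptyset$. For some $0\le i<t$ we have $b_i^2+b_{i+1}^2\le2\|\widehat W\|^2/t$. Let $D$ be the restriction of $\widehat W$ to $\Omega_i$. Since $\bar M^*y$ is orthogonal to $\widehat W-D$,

$$\Phi(D)\le\Phi(\widehat W)+2|\langle\bar MD,\bar M(\widehat W-D)\rangle|\le\Phi(\widehat W)+2b_ib_{i+1}\le\Phi(\widehat W)+\tfrac{\nu^2}4\|\widehat W\|^2 .$$

Lemma 2.1 and (6) give the claim.

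*Local version.* Call a move improving if it lowers $\Phi$ by more than $\mu^2/2$. The effect of a move on $S$ depends only on $\bar M^*y$ on $S$, and on $W$ on $S$ and its neighbours. Thus each removal from the queue costs $O(1)$ operations. Since $\Phi(0)=\|y\|^2$, at most $2\|y\|^2/\mu^2$ moves are performed. This proves the operation count.

Throughout the run, every connected set of at most $R$ elements that has an improving move meets the queue. This holds initially, because moves disjoint from $\Omega_0$ leave $0$ unchanged. It is preserved by (ii), because all sets affected by a performed move meet the appended indices, which include the removed one. So no such set is left at termination.

Apply Lemma 2.2 to $D=\widehat W-W$. There are at most $\#W+\#\widehat W$ pieces, and by Lemma 2.1 each satisfies

$$\Phi(W+D^i)-\Phi(W)\ge-\mu^2/2-\nu^2\|D^i\|^2/8 .$$

Because the pieces have disjoint supports,

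$$\sum_i\big(\Phi(W+D^i)-\Phi(W)\big)=\Phi(\widehat W)-\Phi(W)+\sum_i\|\bar MD^i\|^2-\|\bar MD\|^2 .$$

Together with (6), these relations give

$$\Phi(W)-\Phi(\widehat W)\le\tfrac{\nu^2}4\|D\|^2+\tfrac{\mu^2}2(\#W+\#\widehat W)\le\tfrac12\big(\Phi(W)+\Phi(\widehat W)\big).\qquad\square$$

Let **COARSE**$[r,\eta]$ return a restriction of $r$ of smallest support within distance $\eta$ of $r$, as in [7]. Repeated median selection [4] computes it in $O(1+\#r)$ operations.

**SPARSE** $[r,\zeta]\to W$

(i) Set $y=$ **COARSE**$[r,2\zeta]$. If $y=0$, return $0$. Otherwise set $\mu=\zeta(2^k/\#y)^{1/2}$.

(ii) Set $W=$ **MIN**$[y,\mu]$. If $\Phi(W)\le51\zeta^2$, return $W$. Otherwise halve $\mu$ and repeat (ii).

**Proposition 2.1.** *Let $r$ be finitely supported, and suppose that some $Z\in X$ satisfies*

$$\|r-\bar MZ\|+\nu\|Z\|\le\zeta,\qquad |Z|_\beta\le Y. \tag{7}$$

*Then **SPARSE** terminates, and*

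$$\|r-\bar MW\|+\nu\|W\|\le13\zeta,\qquad |W|_\beta\le(204\,\ell)^{1/p}Y,\qquad \#W\lesssim(Y/\zeta)^{1/\beta}. \tag{8}$$

*It accesses $\lesssim(Y/\zeta)^{1/\beta}$ distinct blocks. With the local version of **MIN**, it takes $\lesssim1+\#r+(Y/\zeta)^{1/\beta}$ operations.*

**Proof.** The case $y=0$ is immediate, so let $y\ne0$. Then $Y>0$. Define $\mu_*$ by $\ell\mu_*^{2-p}Y^p=\zeta^2$, which is equivalent to

$$\zeta^2/\mu_*^2=(\ell^{1/p}Y/\zeta)^{1/\beta}. \tag{9}$$

For $\mu\le\mu_*$, let $Z^{(\mu)}$ retain the entries of $Z$ of norm greater than $\mu$. Then

$$\|Z-Z^{(\mu)}\|^2\le\int_0^\mu2x(Y/x)^p\,dx=\frac2{2-p}\mu^{2-p}Y^p\le\zeta^2,$$

and

$$\mu^2\sum_\lambda c(\|Z^{(\mu)}_\lambda\|/\mu)=\mu^2\sum_{i=0}^{K-1}\#\{\lambda:\|Z^{(\mu)}_\lambda\|^p>i\mu^p\}\le(2+\log K)\mu^{2-p}Y^p\le\zeta^2 .$$

In particular, $\bar MZ^{(\mu_*)}$ is within $2\zeta$ of $r$ and has at most $2^k\zeta^2/\mu_*^2$ entries. The same bound then holds for $\#y$, so the initial value of $\mu$ is at least $\mu_*$.

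For $\mu\le\mu_*$ we have $\|y-\bar MZ^{(\mu)}\|+\nu\|Z^{(\mu)}\|\le4\zeta$, and hence $\Phi(Z^{(\mu)})\le17\zeta^2$. By Lemma 2.3 the test in (ii) then succeeds. The routine therefore stops with $\mu\ge\mu_*/2$.

The first bound in (8) follows from $2+\sqrt{102}<13$. By (6), $|W|_\beta^p\le204\,\ell Y^p$ and $\#W\le204\,\zeta^2/\mu_*^2$. With (9), this proves (8).

Finally, (7) gives $\|y\|\le\|r\|\le\zeta/\nu$, and $\#y\le2^k\zeta^2/\mu^2$ for every $\mu$ that is used. Each count in Lemma 2.3 is thus $\lesssim\zeta^2/\mu^2$. These bounds grow geometrically and sum to $\lesssim\zeta^2/\mu_*^2$. $\square$

## 3. An adaptive algorithm based on stable sparse expansions

Assume $(S_\beta)$ and fix $0<s_0<\beta$. We use Section 2 with $\nu=\delta^2$, where $0<\delta\le1/2$ is so small that

$$112\,C_S\kappa\delta\le1,\qquad \Gamma\delta^{\beta/s_0-1}\le\tfrac12,\qquad\text{with }\ \Gamma=2^{1/p}+4^{1/p}C_S(204\,\ell)^{1/p}. \tag{10}$$

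Such a $\delta$ exists because $\ell=O(\log(1/\delta))$. For $l\ge1$, let $k(l)\ge0$ be the least integer with $C_M2^{-k(l)\sigma}\le\nu\delta^l/(224\,l^2)$. Put $\epsilon_j=\delta^j\epsilon_0$ and $\zeta_j=\epsilon_j/14$.

**SOLVE** $[\epsilon,M,F]\to U_\epsilon$

(i) Set $j=0$ and $V_0=0$.

(ii) While $\kappa\epsilon_j>\epsilon$, increase $j$ by one and compute

$$r_j=\mathbf{RHS}[\zeta_j/8]-\sum_{i=1}^{j-1}M_{k(j-i)}W_i,\qquad W_j=\mathbf{SPARSE}[r_j,\zeta_j],\qquad V_j=V_{j-1}+W_j .$$

(iii) Return $U_\epsilon=V_j$.

Either version of **MIN** may be used. The exhaustive version needs no assumption on the pattern.

**Theorem 3.1.** *Assume $(S_\beta)$ and (10). Then **SOLVE** terminates and $\|u-TU_\epsilon\|\le\epsilon$. Moreover, for $j\ge1$,*

$$\|F-MV_j\|\le\epsilon_j,\qquad \|W_j\|\le\epsilon_j/\nu. \tag{11}$$

**Proof.** We have $\|F-MV_0\|\le\epsilon_0$. Suppose that (11) holds at all steps before $j$. Then

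$$\|r_j-(F-MV_{j-1})\|\le\frac{\zeta_j}8+\sum_{l\ge1}\frac{\zeta_j}{16\,l^2}\le\frac{\zeta_j}4 .$$

Let $U$ be any solution of (2), and let $U^j$ be a shortest best-term approximation of $U$ with $\|U-U^j\|\le\zeta_j/2$. Applying $(S_\beta)$ to $U^j-V_{j-1}$ gives $Z$ with $MZ=M(U^j-V_{j-1})$ and

$$|Z|_\beta\le Y_j:=2^{1/p}C_S\big(|U^j|_\beta+|V_{j-1}|_\beta\big). \tag{12}$$

Since $\|M\|\le1/2$, we have $\|r_j-MZ\|\le\zeta_j/2$ and $\|MZ\|\le\epsilon_{j-1}+\zeta_j/4\le28\zeta_j/\delta$. By (3), $\|Z\|\le28C_S\kappa\zeta_j/\delta$. Hence (10) gives

$$\|r_j-\bar MZ\|+\nu\|Z\|\le\zeta_j/2+2\delta^2\|Z\|\le\zeta_j .$$

Thus Proposition 2.1 applies with $Y=Y_j$. It yields $\nu\|W_j\|\le13\zeta_j$ and

$$\|F-MV_j\|\le\zeta_j/4+\|r_j-\bar MW_j\|+\nu\|W_j\|\le14\zeta_j .$$

This proves (11). The error bound follows from (3). $\square$

We turn to optimality. In the next two theorems $U$ is any solution of (2) in $\ell_\tau^w$, not necessarily the one of minimal norm. The algorithm knows neither $s$ nor $|U|_s$.

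**Theorem 3.2.** *Assume $(S_\beta)$ and (10). Let $0<s\le s_0$, let $U\in\ell^w_\tau$ solve (2), and let $0<\epsilon<\|u\|$. Then*

$$\#U_\epsilon\lesssim\epsilon^{-1/s}|U|_s^{1/s},\qquad \|U_\epsilon\|\lesssim\|u\|,\qquad |U_\epsilon|_s\lesssim|U|_s .$$

**Proof.** As in [16], we follow the growth of the stronger quasi-norm $|\cdot|_\beta$. Put

$$n_j=(|U|_s/\epsilon_j)^{1/s},\qquad h_j=\epsilon_jn_j^\beta .$$

By (4), $\#U^j\lesssim n_j$ and $|U^j|_\beta\le Ch_j$. By (8) and (12),

$$|V_j|_\beta\le2^{1/p}\big(|V_{j-1}|_\beta+(204\,\ell)^{1/p}Y_j\big)\le\Gamma\big(|V_{j-1}|_\beta+Ch_j\big).$$

Also $\Gamma h_{j-1}=\Gamma\delta^{\beta/s-1}h_j\le h_j/2$ by (10). Induction gives $|V_j|_\beta\le2C\Gamma h_j$. Therefore $Y_j\lesssim h_j$, and

$$\#W_j\lesssim(Y_j/\zeta_j)^{1/\beta}\lesssim n_j. \tag{13}$$

The $n_j$ grow geometrically, so $\#V_j\lesssim n_j$. Since $\kappa\epsilon_0\ge\|u\|>\epsilon$, the final index $J$ satisfies $\epsilon_J>\delta\epsilon/\kappa$. This proves the support bound. The other two bounds follow from (11), Lemma 1.1 and $\epsilon_0\simeq\|u\|$. $\square$

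**Theorem 3.3.** *In the setting of Theorem 3.2, suppose that $s<\sigma$.*

*(i) **SOLVE** accesses $\lesssim\epsilon^{-1/s}|U|_s^{1/s}$ distinct blocks of the matrices $M_k$.*

*(ii) Suppose also that the pattern is locally hyperfinite and that **RHS**$[\eta]$ takes $\lesssim1+(C_F/\eta)^{1/s}$ operations. Then, with the local version of **MIN**, the total number of operations is*

$$\lesssim\epsilon^{-1/s}(|U|_s+C_F)^{1/s}.$$

Under the customary assumption $C_F\lesssim|U|_s$, this is the optimal bound $\epsilon^{-1/s}|U|_s^{1/s}$.

**Proof.** We have $2^{k(l)}\lesssim(l^2\delta^{-l})^{1/\sigma}$. By (13) and $s<\sigma$, the matrix products in $r_j$ cost at most a multiple of

$$\sum_{l=1}^{j-1}2^{k(l)}n_{j-l}\lesssim n_j\sum_{l\ge1}l^{2/\sigma}\delta^{l(1/s-1/\sigma)}\lesssim n_j .$$

Constant overheads are absorbed, because $\epsilon_0\le\|U\|\lesssim|U|_s$ gives $n_i\gtrsim1$ for all $i$. By Proposition 2.1 and (13), **SPARSE** accesses $\lesssim n_j$ further blocks.

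In case (ii), both $\#r_j$ and the cost of computing $r_j$ are $\lesssim n_j+(C_F/\epsilon_j)^{1/s}$. By Proposition 2.1, so is the cost of **SPARSE**. Summing over $j\le J$ proves both statements. $\square$

**Remark 3.1.** If $Q$ itself is bounded for $|\cdot|_\beta$, hyperfiniteness can be dropped from (ii) by using the classical correction in place of **SPARSE**. This recovers the operation count of [12].

Indeed, the pseudoinverse $M^+=\sum_{i\ge0}(I-M^*M)^iM^*$ converges in norm, and $M^+(F-MV_{j-1})=Q(U-V_{j-1})$. Compute the residual as above, to a sufficiently small fixed multiple of $\zeta_j$. Apply a sufficiently long fixed partial sum, with $M$ replaced by a sufficiently accurate fixed $M_{k'}$. At the same order of cost, this gives $\widetilde Z$ within $\zeta_j$ of $Z=Q(U^j-V_{j-1})$.

By the coarsening lemma ([7]; [12, Lemma 3.2]), $W_j=$ **COARSE**$[\widetilde Z,4\zeta_j]$ satisfies $\|Z-W_j\|\le5\zeta_j$, $|W_j|_\beta\le C_\beta|Z|_\beta$ and $\#W_j\le C_\beta(|Z|_\beta/\zeta_j)^{1/\beta}$. These bounds give (8) with $C_\beta$ in place of $(204\,\ell)^{1/p}$, and the proofs above apply.

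## 4. Necessity of the condition and comparison with projectors

We first show that $(S_s)$ is forced by the conclusions of Section 3, whatever the computational cost.

**Theorem 4.1.** *Let $s>0$. Suppose that for every finitely supported $U$ with $u=TU\ne0$ there are $V_j\in X$ with $TV_j\to u$. Suppose that one of the following holds, with constants independent of $U$ and $j$.*

*(a) $\|V_j\|\lesssim\|u\|$ and $|V_j|_s\lesssim|U|_s$.*

*(b) $V_0=0$, $\|V_j-V_{j-1}\|\lesssim\epsilon_j$ and $\#V_j\lesssim(|U|_s/\epsilon_j)^{1/s}$, where $\epsilon_j=\delta^j\|u\|$ for a fixed $\delta\in(0,1)$.*

*Then $(S_s)$ holds.*

**Proof.** By Lemma 1.1, (b) implies (a). Under (a), a subsequence converges weakly to some $Z$ with $TZ=u$ and $\|Z\|\lesssim\|u\|$. Along this subsequence, $\|Z_\lambda\|\le\liminf_j\|(V_j)_\lambda\|$. Thus any finite set of indices with $\|Z_\lambda\|>x$ eventually satisfies $\|(V_j)_\lambda\|>x$. It follows that $|Z|_s\lesssim|U|_s$. If $TU=0$, take $Z=0$. $\square$

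We call a method *stable and of optimal rate $s$* if it satisfies (a) or (b). The proof of [12, Theorem 3.1] shows that the iterates there have increments of the order of the current tolerance, with no hypothesis on $Q$. Hence the support bound of [12, Theorem 3.2] cannot hold for all data unless $(S_s)$ does.

Let $\beta^*$ be the supremum of the $\beta$ for which $(S_\beta)$ holds, with $\beta^*=0$ if there are none. Then **SOLVE** can be made stable and of optimal rate $s$ for every $s<\beta^*$, and no method has these properties for $s>\beta^*$. We make no claim about the endpoint, or about methods that satisfy neither (a) nor (b).

The last theorem shows that the new condition covers frames to which neither remedy of [16] applies.

**Theorem 4.2.** *For every $s>1/2$ there is a frame of one-dimensional subspaces with the following properties.*

*(i) For $L=I$, (5) holds for every $\sigma$, with a locally hyperfinite pattern.*

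*(ii) $(S_\beta)$ holds for every $\beta>0$.*

*(iii) No bounded projector $P$ on $X$ with $\operatorname{Ker}P=\operatorname{Ker}T$ is bounded for $|\cdot|_{s'}$, for any $s'\ge s$.*

**Proof.** Fix $q\in(\tau,1)$. Choose $m$ so large that $h=\sum_{a=1}^m1/a$ satisfies

$$2h\,m^{(1-1/q)/4}<1,\qquad 2h^{3/2}m^{-1/8}<1. \tag{14}$$

Let $w$ range over the finite words in the letters $(a,b)$, $1\le b\le a\le m$, and let $|w|$ be its length. Let $H$ have the orthonormal basis $e_{w,i}$, $i\ge0$. For $1\le a\le m$ define

$$E_ae_{w,i}=\frac1{2ah}\sum_{b=1}^ae_{w(a,b),\lfloor i/m\rfloor},\qquad \psi_{a,w,i}=(I-E_a)e_{w,i}.$$

Take $H_\lambda=\operatorname{span}\psi_\lambda$ and $v_\lambda=\|\psi_\lambda\|$. Then $X$ is identified with $H^m$, and

$$T(Z_1,\dots,Z_m)=\sum_a(I-E_a)Z_a .$$

The matrix $T$ has bounded entries, with at most $2m$ nonzero ones in each row and column. It is therefore bounded for $\|\cdot\|$ and for every $|\cdot|_\beta$. It is onto because $\|E_m\|=1/(2h)<1$. So we have a frame of subspaces.

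(i) Take $M_k=M$ for large $k$ and $M_k=0$ otherwise. Adjacent indices have word lengths differing by at most $2$. Divide the lengths into bands $[l,l+n)$ with a random offset, so that each edge is cut with probability at most $2/n$.

Along a path within one band, the prefix of $w$ of length $\max(l-1,0)$ is constant, and so is $\lfloor i/m^{l+n+1-|w|}\rfloor$. Indeed, both are constant on the support of each frame vector that occurs in the path or links two consecutive members of it. Hence the components within a band have size bounded in terms of $m$ and $n$. This proves local hyperfiniteness.

(ii) Let $g\in H$ be finitely supported. Group its entries according to $(w,\lfloor i/m\rfloor)$. For a group with entries $x=(x_1,\dots,x_m)$, there is $a$ with $x_a^*\ge\|x\|_1/(ah)$, since otherwise summation over $a$ gives a contradiction. Place this group in component $a$.

This defines $Z^{(0)}\in X$ with the same nonzero entries as $g$. In $g_1=g-TZ^{(0)}$, the group contributes $a$ entries of modulus at most $x_a^*/2$, and different groups contribute at different positions. Thus $g_1^*\le g^*/2$ entrywise.

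Repeating the construction gives vectors $Z^{(n)}$ with $(Z^{(n)})^*\le2^{-n}g^*$. Their sum $Z$ satisfies $TZ=g$ and $\|Z\|\le2\|g\|$. With $p=(\beta+\frac12)^{-1}$,

$$\#\{\lambda:|Z_\lambda|>x\}\le\sum_n\#\{\lambda:|Z^{(n)}_\lambda|>\tfrac x4(\tfrac34)^n\}\le(4|g|_\beta/x)^p\sum_n(\tfrac23)^{np}.$$

So $|Z|_\beta\lesssim|g|_\beta$. Taking $g=TV$ proves (ii).

(iii) Suppose that such a $P$ exists. Then $\mathcal R=PT^*(TT^*)^{-1}$ is a bounded linear right inverse of $T$, and $\mathcal RT=P$. By the construction in (ii), each $e_{\emptyset,i}$ equals $TZ$ with $|Z|_{s'}\lesssim1$. Hence

$$\sup_i\|\mathcal Re_{\emptyset,i}\|_{\ell_q}<\infty. \tag{15}$$

Fix $n$, and let $g$ be a combination of the $e_{\emptyset,i}$ with $i<m^n$. Write $\mathcal Rg=(Z_1,\dots,Z_m)$. For $|w|\le n$ put

$$x_a(w)=\sum_{i<m^{n-|w|}}(Z_a)_{w,i},\qquad z_g(w)=\sum_ax_a(w).$$

The identity $\sum_aZ_a=g+\sum_aE_aZ_a$ gives

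$$z_g(\emptyset)=\sum_ig_{\emptyset,i},\qquad z_g(w(a,b))=\frac{x_a(w)}{2ah}\quad(|w|<n).$$

Choose $b_{j,a}\in\{1,\dots,a\}$ independently and uniformly, for $j\le n$ and $a\le m$. For $\mathbf a\in\{1,\dots,m\}^n$, let $w_{\mathbf a}$ be the word with letters $(a_j,b_{j,a_j})$, and put $\pi(\mathbf a)=a_1\cdots a_n$. For every such choice, iterating the last relations gives

$$\sum_ig_{\emptyset,i}=(2h)^n\sum_{\mathbf a}\pi(\mathbf a)\,z_g(w_{\mathbf a}). \tag{16}$$

We split this sum at $\pi(\mathbf a)=m^{n/4}$. For $i<m^n$ let

$$\gamma_i=\sum_{\pi(\mathbf a)>m^{n/4}}\pi(\mathbf a)\,|z_{e_{\emptyset,i}}(w_{\mathbf a})| .$$

A given word whose letters have first components $\mathbf a$ is selected with probability $1/\pi(\mathbf a)$. Since $q<1$, (15) yields

$$\mathbb E\gamma_i^q\le m^{n(q-1)/4}\sum_{|w|=n}|z_{e_{\emptyset,i}}(w)|^q\lesssim m^{n(q-1)/4}.$$

So for some choice of the $b_{j,a}$, at least half of the indices $i<m^n$ satisfy $\gamma_i\lesssim m^{n(1-1/q)/4}$. Let $g$ be the sum of the corresponding $e_{\emptyset,i}$. By linearity of $\mathcal R$, the sum of their $\gamma_i$ bounds the part of the sum in (16) with $\pi(\mathbf a)>m^{n/4}$.

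For the remaining part we use the Cauchy–Schwarz inequality, with

$$\sum_{|w|=n}|z_g(w)|^2\le m\|\mathcal Rg\|^2\lesssim m^n,\qquad \sum_{\pi(\mathbf a)\le m^{n/4}}\pi(\mathbf a)^2\le m^{3n/4}\sum_{\mathbf a}\frac1{\pi(\mathbf a)}=m^{3n/4}h^n .$$

Dividing (16) by $m^n$, we obtain

$$\tfrac12\lesssim\big(2h\,m^{(1-1/q)/4}\big)^n+\big(2h^{3/2}m^{-1/8}\big)^n ,$$

with a constant independent of $n$. As $n\to\infty$, this contradicts (14). $\square$
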